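# How Small Must Bids Be? A Tight log log T Threshold for Online Cloud Auctions with Forecast Demand and Power Caps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how small bids must be for an online cloud auction to be nearly optimal under emergency demand response (EDR). Jobs are preemptible, have soft deadlines and arbitrary lengths, and receive a binding schedule and price on arrival. Users are independent, their expected demand is known, and each asks for at most a $\delta$ fraction of a server. We assume bounded numbers of resource types, server models and electricity price levels, and EDR caps that are at least a fixed fraction of full-load power.

For a horizon of $T$ slots, we give a polynomial-time auction with static prices that is truthful in values, lengths and demands. Under volume charges it loses an $O(\sqrt{\delta\log(\delta^{-1}\log T)})$ fraction of the expected hindsight-optimal welfare. A peak charge adds the same fraction of the full-load peak bill. For $\delta\ge1/\log T$, every online algorithm that commits on arrival can be forced to lose an $\Omega(\min\{1,\sqrt{\delta\log\log T}\})$ fraction. Under volume charges, near-optimal welfare is therefore attainable exactly when $\delta=o(1/\log\log T)$.

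If jobs may be abandoned and incentives are ignored, the dependence on $T$ disappears, up to a small fraction of the full-load bill. This also yields a constant-factor approximation, in time polynomial in the input and $T$, for offline preemptive resource allocation without a slack assumption.

Key Words and Phrases: Cloud computing, demand response, mechanism design, prophet inequalities

## 1 INTRODUCTION

A data center in an EDR program promises the grid to keep its power below a cap in every time slot. It also makes promises to customers, who submit batch jobs and want to know at once whether, when and at what price the jobs will run. Every schedule it issues uses capacity and power that a later, more valuable job may need.

Zhou, Li and Wu (2018) formulate this problem as an online auction with multi-resource servers, preemptible jobs, soft deadlines, and both volume and peak electricity charges. They seek an auction that decides on arrival, runs in polynomial time, is truthful, and has close-to-optimal social welfare. Their guarantee is a competitive ratio logarithmic in the spread of bid values, derived for infinitesimal bids. With a peak charge, it also requires each bid to cover the peak price alone. A logarithmic ratio is unavoidable under arbitrary arrivals (Zhou et al. 2008), so welfare close to the optimum requires some knowledge of demand.

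We assume that expected demand is known, and ask how small bids must then be. The difficulty is that a job is worthless unless it receives all of its slots, and it may need almost $T$ of them. If each bid takes at most a $\delta$ fraction of a server, randomized rounding and a union bound over slots give a relative loss of $O(\sqrt{\delta\log(T/\delta)})$. This calls for $\delta=o(1/\log T)$. We show that the true dependence on $T$ is exponentially weaker.

In the following summary, users are independent. The numbers of resource types, server models and price levels are constants, and EDR caps are at least a constant fraction of full-load power. The theorems give the explicit dependence on these parameters.

1. **A near-optimal truthful auction (Theorems 4.4, 4.5 and 4.8).** The relative loss is $O(\sqrt{\delta\log(\delta^{-1}\log T)})$, plus the same fraction of the full-load peak bill. We place no restriction on values, job lengths or deadline slack, and no bid has to cover the peak price. Arrival times are observed, and results are handed over at the promised time.
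2. **A matching lower bound (Theorem 5.1).** For $\delta\ge 1/\log T$, every algorithm that commits on arrival loses $\Omega(\min\{1,\sqrt{\delta\log\log T}\})$ on some instance. This holds even if it ignores incentives and may reschedule accepted jobs.
3. **The role of commitment (Theorem 6.1).** If jobs may be abandoned, an online algorithm, not claimed to be truthful, loses only an $O(\sqrt{\delta\log(2/\delta)})$ fraction of the optimum plus the same fraction of the full-load bill. The method also gives a constant-factor offline approximation for bids of any size, on identical servers without power caps or bills (Corollary 6.2).

The auction takes its prices from the compact exponential LP of Zhou et al. (2018), solved for expected demand. The new ingredient is how schedules are realized. Call a job *tight* if it needs more than a quarter of its window. The tight jobs whose windows contain the present moment have total expected size $O(\log T)$. We add a random linear tilt to their scheduling costs, which turns their schedules into intersections of halfspaces in a fixed dimension. A union bound over all future slots then has only polynomially many terms in $\delta^{-1}\log T$. The other jobs have room to move, and a small reserve replaces their congested slots. With high probability, a server is thus able to accept *any* bid at all. Admission can be decided before the bid is read, which gives truthfulness.

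Section 2 reviews related work and Section 3 gives the model. Section 4 presents the auction, Section 5 the lower bound, and Section 6 the results without commitment. Section 7 concludes.

## 2 RELATED WORK

Without a forecast, online welfare maximization with supply costs is studied by Huang and Kim (2015) and Tan et al. (2020). Soft deadlines and the compact exponential LP appear in Zhou et al. (2017, 2018). Azar et al. (2015) obtain truthful scheduling with commitments when deadlines have enough slack. These guarantees hold for adversarial arrivals, and ours do not supersede them in that setting.

The closest work with a forecast is that of Chawla et al. (2017), whose use of dual prices from an expected-demand LP we follow. Their jobs occupy consecutive slots and may book in advance. They obtain a $1-O(\varepsilon)$ fraction of the optimum with supply $O(\varepsilon^{-2}\log\varepsilon^{-1})$ for unit jobs, and $O(W^6\varepsilon^{-3}\log\varepsilon^{-1})$ for lengths up to $W$. Chawla et al. (2019), building on Im and Wang (2011), show that advance booking of intervals needs supply nearly logarithmic in $W$ even for a constant ratio. General stochastic packing results have a loss governed by the logarithm of the number of constraints (Devanur et al. 2019), or of the number that one request touches (Kesselheim et al. 2018). When service must start immediately and run without a break, the loss does not depend on the horizon (Feng et al. 2022). Preemptible jobs with deadlines turn out to lie strictly between these regimes.

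Offline, preemptive throughput maximization has constant-factor approximations when each job takes a whole server (Kalyanasundaram and Pruhs 2001; Megow and Zondervan 2026). For general demands, Sarpatwar et al. (2018) obtain a constant factor when windows are sufficiently loose. Without that assumption, their $O(\log n)$ factor for $n$ jobs with general values is the best we know of.

Several tools are borrowed. The tight/loose distinction is standard in machine minimization (Chen et al. 2018). Lemma 4.2 adapts the use of dual weights in constrained clustering (Aurenhammer et al. 1998). Lemma 4.6 uses the double-sample argument of Vapnik and Chervonenkis (1971). Hard instances built from nested intervals go back to Im and Wang (2011). Section 6 uses a Calderón–Zygmund type decomposition.

## 3 SYSTEM MODEL

We use the model of Zhou et al. (2018) with stochastic arrivals. There are $T\ge4$ slots, $K$ resource types and $S$ servers. The servers belong to $M$ models, with $n_m$ identical servers of model $m$. Such a server has capacity $c_{km}>0$ for resource $k$. It draws power $\beta_{km}\ge0$ when that resource is fully used, and proportionally less otherwise. The full-load power is $P_{\max}=\sum_m n_m\sum_k\beta_{km}$.

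The total power $e(t)$ in slot $t$ must not exceed a known EDR cap $E_t$. The electricity bill is
$$\sum_t h_te(t)+h_{peak}\max_te(t),$$
with known nonnegative prices. The volume prices $h_t$ take $\Lambda$ distinct values. The slots that share a value form a *band*; they need not be consecutive.

A user's type is $\theta=(a,r,w,v)$. The job arrives in slot $a$ and needs the resource vector $r$ on one server for $w$ slots, not necessarily consecutive. Delivery at slot $d$ is worth $v(d)$, where $v$ is nonincreasing. This covers any bidding price with any nondecreasing lateness penalty. Users are handled in order of arrival, with ties broken by index.

**Assumption 1 (Small bids).** Every admissible bid has $r_k\le\delta c_{km}$ for all $k,m$, where $0<\delta\le1$.

**Assumption 2 (Forecast).** There are finitely many users. Each is, independently of the others, either absent or of a type in a finite set $\Theta$. Their distributions may differ. The provider knows the expected number $\lambda_\theta>0$ of users of each type.

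**Assumption 3 (Partial curtailment).** For some $\eta\in(0,1]$, we have $E_t\ge\eta P_{\max}$ for all $t$.

*Definition 3.1 (Commitment).* An algorithm is *committed* if, on each arrival, it either rejects the job or promises a delivery slot $d$ and then completes the job by $d$. As in Porter (2004), the result is handed over at $d$. Our auction also fixes the server, the schedule and the payment on arrival.

*Definition 3.2 (Truthful auction).* A user's utility is its value minus its payment. Its arrival is observed, but it may misreport $r$, $w$ and $v$. A job given too few resources or slots has value zero. An auction is *truthful* if reporting the true type maximizes utility for all reports of the other users and all outcomes of the auction's random choices.

*Definition 3.3 (Social welfare).* Social welfare is the total value of delivered jobs minus the electricity bill. $OPT$ is the expectation of the largest welfare attainable in hindsight.

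## 4 ONLINE AUCTION DESIGN WITH VOLUME AND PEAK CHARGES

Throughout this section,
$$H=\lceil\log_2T\rceil+1,\qquad \Gamma=K\ln\frac{KH}{\delta}+\ln(M\Lambda),\qquad \varepsilon=20\sqrt{\delta\Gamma},\qquad \gamma=\frac{7\varepsilon}{\eta}.$$
We assume $8\varepsilon<\eta$. Otherwise the auction rejects everyone and the theorems below are trivial. Since $\Gamma>1$, we have $\delta\le\varepsilon^2/400\le\varepsilon$.

### 4.1 Social Welfare Maximization Problem

An *option* for type $\theta$ is a triple $o=(m,d,l)$ consisting of a model, a delivery slot, and a set $l\subseteq[a,d]$ of $w$ slots. Write $\rho_{\theta mk}=r_k/c_{km}$ for the normalized demand and $q_{\theta m}=\sum_k\beta_{km}\rho_{\theta mk}$ for the power. The compact exponential LP for expected demand has nonnegative variables $x_{\theta o}$, $\bar e(t)$ and $P$:

$$
\begin{aligned}
Z(\gamma)=\max\ &\sum_{\theta,o}v_\theta(d)x_{\theta o}-\sum_th_t\bar e(t)-h_{peak}P &&&&(1)\\
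\text{subject to }\ &\sum_ox_{\theta o}\le\lambda_\theta &&\forall\theta, &&(1a)\\
&\sum_{\theta}\ \sum_{o=(m,d,l):\,t\in l}\rho_{\theta mk}x_{\theta o}\le(1-\gamma)n_m &&\forall m,k,t, &&(1b)\\
&\sum_{\theta}\ \sum_{o:\,t\in l}q_{\theta m}x_{\theta o}\le\bar e(t) &&\forall t, &&(1c)\\
&\bar e(t)\le(1-\gamma)E_t,\qquad \bar e(t)\le P &&\forall t. &&(1d)
\end{aligned}
$$

Fix an optimal solution in which (1c) is tight and $P=\max_t\bar e(t)\le P_{\max}$. Let $u_\theta$, $p_{km}(t)$ and $\sigma(t)$ be optimal dual variables for (1a), (1b) and (1c). They are nonnegative. The posted price of an option is
$$\operatorname{price}(r,o)=\sum_{t\in l}\sum_k\frac{r_k}{c_{km}}\big(p_{km}(t)+\beta_{km}\sigma(t)\big).$$
The *LP lottery* for type $\theta$ selects $o$ with probability $x_{\theta o}/\lambda_\theta$, and declines with the remaining probability.

**Lemma 4.1.** *We have $Z(\gamma)\ge(1-\gamma)Z(0)\ge(1-\gamma)OPT$. Optimal primal and dual solutions, the former with polynomial support, can be computed in polynomial time. Every outcome of the LP lottery maximizes the user's utility at the posted prices, among all options and declining.*

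*Proof.* Take the expected option counts, expected power and expected peak of the hindsight optimum. They are feasible for $\gamma=0$ and have objective value $OPT$. Multiplying any solution for $\gamma=0$ by $1-\gamma$ makes it feasible for $\gamma$.

The only exponential family of dual constraints is $u_\theta\ge v_\theta(d)-\operatorname{price}(r,o)$. It is separated by finding, for each $\theta,m,d$, the $w$ cheapest slots of $[a,d]$. The ellipsoid method therefore gives both solutions (Grötschel et al. 1988).

By complementary slackness, an option with $x_{\theta o}>0$ has utility exactly $u_\theta\ge0$, and no option has more. If declining has positive probability, then $u_\theta=0$. □

### 4.2 Online Auction Design

The LP controls expected loads only. To control actual loads we move work between slots of the same band, which leaves the volume charge unchanged.

Fix a model $m$ and a band, and renumber the band's slots consecutively. Every pair $(\theta,o)$ with $x_{\theta o}>0$ that uses this model and band defines a *piece* $j$, with the following data.

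| Symbol | Meaning |
|---|---|
| $I_j$ | window: the band's slots in $[a,d]$, an interval after renumbering |
| $A_j$ | planned set: the band's slots in $l$ |
| $w_j$ | number of slots in $A_j$ |
| $\rho_j$, $s_j$ | normalized demand vector, and size $s_j=\max_k\rho_{jk}\le\delta$ |
| $x_j$ | rate per server, $x_{\theta o}/n_m$ |

The *planned load* is $L_k(t)=\sum_{j:t\in A_j}x_j\rho_{jk}\le1-\gamma$. Summing over resources and slots gives
$$\sum_jx_js_j\,|A_j\cap J|\le K|J|\qquad\text{for every interval }J.\tag{2}$$
A piece is *loose* if $w_j\le|I_j|/4$, and *tight* otherwise. Write $L_k=L_k^{tight}+L_k^{loose}$ accordingly.

Planned sets can be arbitrary. The first lemma replaces them by sets of low complexity.

**Lemma 4.2 (Tilted schedules).** *Consider any family of pieces with planned load $\ell_k(t)\le1$. In polynomial time one can compute, for each piece, a distribution over sets $B_j\subseteq I_j$ with $|B_j|=w_j$ such that:*

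*(a) $\sum_jx_j\rho_{jk}\Pr[t\in B_j]\le\ell_k(t)+\varepsilon$ for all $k,t$;*

*(b) any $n$ sets from the supports divide the slots into at most $(3n+1)^{K+1}$ classes according to membership.*

*Proof.* Let $U=\lceil T^2/\varepsilon\rceil$. Use variables $z_{j\omega t}\in[0,1]$ for $\omega\in\{1,\dots,U\}$ and $t\in I_j$, and solve
$$\min\sum_{j,\omega,t}\frac{x_j}{U}\,\omega t\,z_{j\omega t}\quad\text{subject to}\quad\sum_tz_{j\omega t}=w_j,\qquad\sum_{j,\omega}\frac{x_j}{U}\rho_{jk}z_{j\omega t}\le\ell_k(t).$$
The indicators of the sets $A_j$ are feasible. Let $z$ be optimal, and let $y(t)\in\mathbb R^K$ be optimal multipliers for the load constraints. By Lagrangian optimality, each vector $z_{j\omega\cdot}$ minimizes
$$\sum_{t\in I_j}\big(\langle\rho_j,y(t)\rangle+\omega t\big)z_t\quad\text{over }z_t\in[0,1]\text{ with }\sum_tz_t=w_j.$$

For fixed $j$, the coefficients of two different slots agree for at most one $\omega$. So all but at most $T^2/2$ values of $\omega$ have no ties. For such $\omega$, the vector $z_{j\omega\cdot}$ is the indicator of the $w_j$ slots with the smallest coefficients. Draw $\omega$ uniformly from the values without ties, and let $B_j$ be that set. Expected loads are at most $\ell_k(t)\cdot U/(U-T^2/2)\le(1+\varepsilon)\ell_k(t)$, which proves (a).

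Represent slot $t$ by the point $(y(t),t)\in\mathbb R^{K+1}$. Each $B_j$ is cut out by three closed halfspaces: two for the window and one for the coefficient threshold. Enlarge the halfspaces slightly so that no slot lies on a boundary. An arrangement of $3n$ hyperplanes in $\mathbb R^{K+1}$ has at most $\sum_{i\le K+1}\binom{3n}{i}\le(3n+1)^{K+1}$ cells, which proves (b). □

The second lemma gives loose pieces places to move to, without sending too many of them to any one slot.

**Lemma 4.3 (Spare zones).** *Suppose a family of pieces satisfies (2), where $K$ may be any positive number. One can compute sets $G_j\subseteq I_j$ with $|G_j|\ge\frac34|I_j|$ such that*
$$\sum_{j:\,t\in G_j}\frac{x_js_jw_j}{|I_j|}\le12K\qquad\text{for every }t.$$

*Proof.* Let $\phi_j(t)$ be the sum of $x_{j'}s_{j'}w_{j'}/|I_{j'}|$ over pieces $j'$ with $t\in I_{j'}$ and $|I_{j'}|\le|I_j|$. All such windows that meet $I_j$ lie in one interval of length at most $3|I_j|$. Hence (2) gives $\sum_{t\in I_j}\phi_j(t)\le3K|I_j|$. The set $G_j=\{t\in I_j:\phi_j(t)\le12K\}$ therefore has the required size. Given $t$, choose $j$ with the longest window among those with $t\in G_j$. The sum in the lemma is at most $\phi_j(t)\le12K$. □

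For each model and band, apply Lemma 4.2 to the tight pieces and Lemma 4.3 to the loose pieces. Every server keeps three accounts per slot. The *tight* and *loose* accounts record booked demand for each resource. The *reserve* records booked size.

A slot $t$ is *congested* if its loose account exceeds $L_k^{loose}(t)+\varepsilon$ for some $k$. It is *exhausted* if its reserve exceeds $\varepsilon$. A server is *ready* at time $a$ if the following hold in every band that has a slot at or after $a$, where $\tau$ is the first such slot:

- **(R1)** For all $t\ge\tau$ and all $k$, the tight account is at most $L_k^{tight}(t)+2\varepsilon$.
- **(R2)** In every interval that starts at $\tau$, at most a quarter of the slots are exhausted.

**ALGORITHM 1: The online auction $A_{commit}$**

Upon the arrival of a user in slot $a$:

1. Draw one server of each model uniformly at random.
2. If any drawn server is not ready, reject the user without reading the bid.
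3. If the reported type is in $\Theta$, run its LP lottery. Otherwise select a utility-maximizing outcome at the posted prices. Stop if the outcome is to decline.
4. For the selected option $o=(m,d,l)$, promise delivery at $d$, charge $\operatorname{price}(r,o)$, and use the drawn server of model $m$.
5. Split $o$ into pieces by band. For a type outside $\Theta$, put $B_j=A_j$ and $G_j=I_j$.
6. For a tight piece, draw $B_j$ and book it on the tight account.
7. For a loose piece, book the uncongested slots of $A_j$ on the loose account. Replace the congested ones by equally many distinct slots, drawn uniformly from the unexhausted slots of $G_j\setminus A_j$. Book these on the reserve.

### 4.3 Theoretical Analysis

**(i) Correctness, Running Time, and Truthfulness.**

**Theorem 4.4.** *Under Assumptions 1 and 3, on every bid sequence, $A_{commit}$ keeps all its promises and respects all capacities and EDR caps. Its power in slot $t$ is at most $\bar e(t)+7\varepsilon P_{\max}$. It runs in time polynomial in the input size, $S$, $T$ and $1/\delta$.*

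*Proof.* The window of an arriving piece starts at $\tau$. By (R2), step 7 can choose among at least
$$\left(\tfrac34-\tfrac14-\tfrac14\right)|I_j|=|I_j|/4\ge w_j$$
slots. So each piece receives $w_j$ distinct slots of its window, and the job finishes by $d$ on one server.

An account grows only when it is at or below its threshold, and then by at most $\delta\le\varepsilon$. The three accounts therefore never exceed $L_k^{tight}(t)+3\varepsilon$, $L_k^{loose}(t)+2\varepsilon$ and $2\varepsilon$. Utilization is at most $L_k(t)+7\varepsilon\le1$. Weighting by $\beta_{km}$ and summing over resources and servers bounds the power by
$$\bar e(t)+7\varepsilon P_{\max}\le(1-\gamma)E_t+\gamma\eta P_{\max}\le E_t.$$
The running time follows from Lemmas 4.1–4.3. □

**Theorem 4.5.** *$A_{commit}$ is truthful, and truthful users have nonnegative utility.*

*Proof.* Step 2 does not depend on the report. Past that step, a truthful user obtains the best utility available at the posted prices, which is nonnegative.

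Suppose a false report buys $(m,d,l')$ with demand $r'$. If it understates the length or some resource, the utility is at most zero. Otherwise any $w$ slots of $l'$, with the true demand $r\le r'$, form an option for the true type. That option has the same delivery slot and no higher price. So the false report does not help. □

**(ii) Competitive Ratio.**

We first bound the load in all future slots at once. We then show that step 2 rarely rejects, and deduce the welfare guarantee. For a single slot we use Bernstein's inequality: if $Y$ is a sum of independent variables in $[0,\delta]$ with $\mathbb EY\le1$, then
$$\Pr[Y>\mathbb EY+\varepsilon]\le e^{-\varepsilon^2/(3\delta)}.\tag{3}$$

**Lemma 4.6.** *Let $\varepsilon\le1$ and $\delta\le\varepsilon^2/96$. Let $(\xi_i,B_i)$ be independent pairs, where $\xi_i\in[0,\delta]$ and $B_i$ is empty or comes from a family with property (b) of Lemma 4.2. Put $F(t)=\sum_i\xi_i\mathbf 1[t\in B_i]$ and $\mu(t)=\mathbb EF(t)$. If $\mu(t)\le1$ for all $t$ and $\sum_i\mathbb E\xi_i\le Q$, then*
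$$\Pr[\exists t:F(t)>\mu(t)+\varepsilon]\le2\left(\frac{6Q}{\delta}+3K+4\right)^{K+1}e^{-\varepsilon^2/(40\delta)}.$$

*Proof.* Mark each $i$ independently with probability $\xi_i/\delta$. Let $C_i=B_i$ if $i$ is marked and $C_i=\emptyset$ otherwise. Let $N(t)$ count the sets $C_i$ that contain $t$. Let $C'_i$ and $N'(t)$ come from an independent copy of the whole experiment.

Condition on original pairs for which some slot $t$ has $F(t)=\mu(t)+\varepsilon+z$ with $z>0$, and fix that slot. Then $\delta N(t)$ has mean $F(t)$ and variance at most $\delta F(t)$. Chebyshev's inequality gives
$$\Pr[\delta N(t)<\mu(t)+3\varepsilon/4]\le\frac{\delta(2+z)}{(\varepsilon/4+z)^2}\le\frac{32\delta}{\varepsilon^2}.$$
Similarly, $\Pr[\delta N'(t)>\mu(t)+\varepsilon/4]\le16\delta/\varepsilon^2$. These bounds sum to at most $1/2$. So the probability in the lemma is at most twice the probability that some $t$ satisfies
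$$N(t)-N'(t)\ge\frac{\varepsilon}{2\delta}\quad\text{and}\quad N'(t)\le\frac5{4\delta}.\tag{4}$$

Swapping $C_i$ with $C_i'$ according to independent fair coins preserves the distribution. Fix the sets before the swaps. Then $n(t)=N(t)+N'(t)$ is fixed, and $N(t)-N'(t)$ is a sum of at most $n(t)$ independent signs.

If $n(t)\le5/\delta$, Hoeffding's inequality bounds the probability of (4) by $e^{-\varepsilon^2/(40\delta)}$. If $n(t)>5/\delta$, then (4) forces the sum to be at least $n(t)/2$. This has probability at most $e^{-n(t)/8}\le e^{-\varepsilon^2/(40\delta)}$.

Let $n$ be the number of marks in the two experiments together. By property (b), there are at most $(3n+1)^{K+1}$ different events (4). The variable $n$ is a sum of independent indicators with $\mathbb En\le2Q/\delta$. Its $i$th factorial moment is at most $(\mathbb En)^i$. Expanding powers into falling factorials gives
$$\mathbb En^p\le\sum_{i\le p}\binom pi p^{p-i}(\mathbb En)^i=(\mathbb En+p)^p.$$
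With $p=K+1$, Minkowski's inequality yields $\mathbb E(3n+1)^{K+1}\le(6Q/\delta+3K+4)^{K+1}$. □

For the analysis, let each present user draw its option and tilted sets even if step 2 rejects it. We call its type, drawn servers, option and tilted sets its *request*. Under truthful bidding, requests are independent. Each contains at most one piece per band, and the expected number of requests for piece $j$ on a given server is $x_j$.

**Lemma 4.7.** *Conditioned on its own request, a user is rejected in step 2 with probability at most $\delta$.*

*Proof.* Fix the user, one of its drawn servers, and a band with first remaining slot $\tau$. The state the user sees also occurs in the run with that user deleted. We analyze that run, which is independent of the user's request. Deleting the user only lowers the rates.

*Condition (R1).* An earlier piece that uses a slot $t\ge\tau$ has $\tau$ in its window. Consider the tight pieces with $\tau\in I_j$ and $2^{b-1}<|I_j|\le2^b$. They lie in an interval of length at most $2^{b+1}$, and each has $w_j>2^{b-3}$. By (2), they satisfy $\sum x_js_j\le16K$. There are $H$ values of $b$, so
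$$\sum_{j\text{ tight}:\ \tau\in I_j}x_js_j\le16KH.$$
By Lemma 4.2, the expected load requested by these pieces is at most $L_k^{tight}(t)+\varepsilon\le1$. Apply Lemma 4.6 to each resource with $Q=16KH$, giving weight zero to users who request none of these pieces. With $X=KH/\delta$, condition (R1) fails with probability at most
$$2K(96X+3K+4)^{K+1}e^{-\varepsilon^2/(40\delta)}.\tag{5}$$

*Condition (R2).* A user finds a slot congested only if the loose load requested there by the other users exceeds $L_k^{loose}(t)+\varepsilon$ for some $k$. By (3), this has probability at most $\pi=Ke^{-\varepsilon^2/(3\delta)}$, even conditioned on that user's request. A request for a loose piece $j$ therefore causes at most $\pi w_j$ replacements in expectation.

Replacements are drawn uniformly from at least $|I_j|/4$ slots of $G_j$. By Lemma 4.3, the expected final reserve of any slot $t$ is at most
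$$\sum_{j:\,t\in G_j}x_js_j\frac{4\pi w_j}{|I_j|}\le48K\pi.$$
So the probability that $t$ is ever exhausted is at most $48K\pi/\varepsilon$.

If (R2) fails, round the length of the offending interval up to a power of two. For one of $H$ values of $b$, more than $2^b/8$ slots of $[\tau,\tau+2^b)$ are exhausted. By Markov's inequality, this has probability at most
$$384HK^2\varepsilon^{-1}e^{-\varepsilon^2/(3\delta)}.\tag{6}$$

Since $X\ge1200K$, the factors in front of the exponentials in (5) and (6) are at most $X^{5K}$ and $X^2$. Also $\varepsilon^2/(40\delta)=10\Gamma$. A union bound over the $M$ drawn servers and $\Lambda$ bands gives rejection probability at most $M\Lambda X^{6K}e^{-10\Gamma}\le e^{-4\Gamma}\le\delta$. □

**Theorem 4.8.** *Under Assumptions 1–3 and truthful bidding, the expected social welfare of $A_{commit}$ is at least*
$$\Big(1-\frac{8\varepsilon}{\eta}\Big)OPT-8\varepsilon\,h_{peak}P_{\max},$$
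*where*
$$\varepsilon=20\sqrt{\delta\Big(K\ln\frac{K(\lceil\log_2T\rceil+1)}{\delta}+\ln(M\Lambda)\Big)}.$$

*Proof.* Let $b_{\theta o}=v_\theta(d)-q_{\theta m}\sum_{t\in l}h_t$. This is nonnegative when $x_{\theta o}>0$, since otherwise removing the option would improve (1). Moreover, $\sum b_{\theta o}x_{\theta o}=Z(\gamma)+h_{peak}P$.

A served job uses as many slots of each band as its option does. Its value minus its volume charge is thus exactly $b_{\theta o}$. By Lemma 4.7, the expected total of these amounts is at least $(1-\delta)(Z(\gamma)+h_{peak}P)$. By Theorem 4.4, the peak is at most $P+7\varepsilon P_{\max}$. The expected welfare is therefore at least
$$(1-\delta)Z(\gamma)-(\delta+7\varepsilon)h_{peak}P_{\max}.$$
Lemma 4.1 and $\delta\le\varepsilon$ complete the proof. □

Some additive term is necessary when $h_{peak}>0$, however small $\delta$ is. In each slot, let one unit-length job appear with probability $1/2$, worth 1 if run at once and 0 otherwise. Give these jobs equal demands, let $h_t=0$, and let the peak charge for one job's power be $T/2$. Then $OPT=\Theta(\sqrt T)$. When an online algorithm first accepts a job, its conditional expected welfare is at most $1+(T-1)/2-T/2=1/2$.

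## 5 A MATCHING LOWER BOUND

We now show that the iterated logarithm is necessary. Nearly rigid jobs behave like intervals on a logarithmic time axis. That axis has room for a binary tree of depth about $\log\log T$, and a committed algorithm pays for the random fluctuations at every level of the tree.

**Theorem 5.1.** *Let $T$ be sufficiently large, let $1/\log_2T\le\delta\le1$, and put $D=\lfloor\frac12\log_2\log_2T\rfloor$. There is an instance satisfying Assumptions 1–3, with one server, one resource, $\eta=1$ and no electricity bill, on which every committed online algorithm has expected welfare at most*
$$\Big(1-\tfrac1{20}\min\{1,\sqrt{\delta D}\}\Big)OPT.$$
*The algorithm may be randomized, may know all distributions, need not be truthful, and may reschedule accepted jobs.*

*Proof.* Put $n=\lceil1/(\delta D)\rceil$ and $C=Dn$. Every job takes a $1/C\le\delta$ fraction of the server.

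*The instance.* Take a complete binary tree with $2^D$ leaves. Each node of height $k\in\{0,\dots,D-1\}$ has $2n$ potential users, each present independently with probability $1/2$. Number all potential users $1,\dots,N_0$ in order of nondecreasing height. User $i$, if present, arrives in slot $i$.

Let $N_b=N_0(C+3)^b$. The $b$th leaf corresponds to the *block* of slots $(N_{b-1},N_b]$. Since $N_0\le4C2^D$ and $C\le\log_2T+D$, the last block ends by slot $2^{O(\sqrt{\log T}\log\log T)}\le T$.

A job at a node of height $k$ spanning blocks $f,\dots,g$ has length $N_g-N_{f-1}$. It is worth $2^{k-D}$ if delivered by $N_g$, and 0 afterwards. We say that it *covers* these blocks. A promise of late delivery counts as a rejection.

*Feasible sets.* A set of jobs can be completed on time if and only if each block is covered at most $C$ times. For sufficiency, run each job in its own blocks. For necessity, a job covering block $b$ is idle in at most $N_{f-1}\le N_{b-1}$ slots of its window. The block has $(C+2)N_{b-1}$ slots. So any $C+1$ jobs covering it would all have to run in some common slot.

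The welfare of a feasible set is the average number of times a block is covered.

*The hindsight optimum.* Accept as many jobs as possible at each node, from the top of the tree downwards. A block is then covered $\min\{C,V\}$ times, where $V\sim\mathrm{Bin}(2C,1/2)$ counts the present jobs that cover it. Since $\mathbb E(C-V)^+\le\frac12\sqrt{\operatorname{Var}V}$,
$$C-\sqrt{C/8}\le OPT\le C.\tag{7}$$

*Online algorithms.* At node $\nu$, let $X_\nu$ jobs be present and $R_\nu$ be rejected. Define
$$Y_\nu=X_\nu-R_\nu+Y^-_\nu,$$
where $Y^-_\nu$ is the larger $Y$-value of the two children, or 0 at a leaf. At the root, $Y^-$ is the maximum coverage of a block, so it is at most $C$.

Let $\bar X_k$ and $\bar R_k$ be averages over nodes of height $k$. Let $\Delta_k$ be the average of $|Y_\nu-Y_{\nu'}|/2$ over sibling pairs of height $k$. The welfare is $\mathcal W=\sum_k(\bar X_k-\bar R_k)$. The maximum of two numbers is their mean plus half their distance. Applying this at each level shows that $Y^-$ at the root equals $\mathcal W+\sum_k\Delta_k$. Hence
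$$\mathbb E\mathcal W\le C-\sum_k\mathbb E\Delta_k\qquad\text{and}\qquad\mathbb E\mathcal W=C-\sum_k\mathbb E\bar R_k.\tag{8}$$

For siblings $\nu,\nu'$, put $\zeta=X_\nu-X_{\nu'}$. The triangle inequality gives
$$|Y_\nu-Y_{\nu'}|+R_\nu+R_{\nu'}\ge|\zeta+Y^-_\nu-Y^-_{\nu'}|.$$
By commitment, $Y^-_\nu-Y^-_{\nu'}$ is fixed before any user of this height arrives, so it is independent of $\zeta$. Since $\zeta$ is symmetric, the right side has expectation at least $\mathbb E|\zeta|$.

Now $\zeta$ is a sum of $4n$ independent terms $\pm\frac12$, so $\mathbb E\zeta^2=n$ and $\mathbb E\zeta^4\le3n^2$. Hölder's inequality gives $\mathbb E|\zeta|\ge\sqrt{n/3}$. Thus $\mathbb E(\Delta_k+\bar R_k)\ge\frac12\sqrt{n/3}$ for each $k$. Averaging the two relations in (8) gives
$$\mathbb E\mathcal W\le C-\frac D4\sqrt{n/3}\le C-\frac{\sqrt{DC}}7.$$

For $D\ge25$, (7) now yields
$$OPT-\mathbb E\mathcal W\ge\frac{\sqrt{DC}}{14}\ge\frac{OPT}{14\sqrt n}.$$
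Finally, $1/n\ge\frac12\min\{1,\delta D\}$. □

**Corollary 5.2.** *Under Assumptions 1–3, let $K$, $M$, $\Lambda$ and $1/\eta$ be bounded by constants, and let $h_{peak}=0$. For large $T$ and $1/\log_2T\le\delta\le1$, the smallest worst-case relative loss of a committed online algorithm is*
$$\Theta\big(\min\{1,\sqrt{\delta\log\log T}\}\big),$$
*and a truthful polynomial-time auction attains this order. As $T\to\infty$, the loss can tend to zero if and only if $\delta\log\log T\to0$.*

*Proof.* In the stated range $\Gamma=O(\log\log T)$, so Theorems 4.8 and 5.1 match. For the last claim, $\delta\log\log T\to0$ implies $\delta\Gamma\to0$. Otherwise $\delta\log\log T$ is bounded below along a subsequence, to which Theorem 5.1 applies. □

The term $\ln\Lambda$ in Theorem 4.8 is also necessary. Use the same tree, of any depth $D\ge25$, with blocks of one slot each. Give the arrival slots a common electricity price, and lower the price at every block. Make each drop, for one job's power, exceed the total of all the values above. Then add to each job's on-time value the electricity cost of its own blocks. Running an accepted job anywhere else makes the welfare negative, so an algorithm loses nothing by keeping coverage at most $C$. The proof applies with $\Lambda=2^D+1$ and gives a loss of $\Omega(\min\{1,\sqrt{\delta\log\Lambda}\})$.

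## 6 ONLINE SCHEDULING WITHOUT COMMITMENT

Now let the provider abandon a job. An abandoned job yields no value, and the electricity it used is still billed. We make no incentive claims in this section. The gain is that conflicts can be resolved by window length instead of arrival order.

**Theorem 6.1.** *Under Assumptions 1–3, put $\varepsilon=20\sqrt{\delta K\ln(3K/\delta)}$. There is an online algorithm with abandonment, running in polynomial time as in Theorem 4.4, that always respects capacities and EDR caps and has expected welfare at least*
$$\Big(1-\frac{5\varepsilon}{\eta}\Big)Z(0)-5\varepsilon P_{\max}\Big(h_{peak}+\sum_th_t\Big).$$
*Here $Z(0)\ge OPT$ is the value of LP (1) with $\gamma=0$.*

*Proof.* Assume $5\varepsilon<\eta$, as the claim is otherwise trivial. Solve (1) with $\gamma=4\varepsilon/\eta$, and treat all slots as one band. Each user runs its LP lottery and goes to a random server of the selected model.

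For each model, apply Lemma 4.2 to all pieces. Regard every possible tilted set as a separate piece $j$ with the corresponding rate. The sets $B_j$ are then deterministic and have load at most $L_k(t)+\varepsilon\le1$, so they satisfy (2).

*Cores and spares.* Call an interval $J\subseteq I_j$ *thin* if $|B_j\cap J|\le|J|/8$. The *core* of $j$ consists of the slots of $B_j$ that lie in no thin interval. Let $f_j$ be the number of other slots of $B_j$.

Let $J$ be a maximal interval in the union of the thin intervals of $j$. A minimal cover of $J$ by thin intervals covers each slot at most twice, so $|B_j\cap J|\le|J|/4$. View each such $J$ as a piece with planned set $B_j\cap J$ and with the rate and size of $j$. This family satisfies (2). Lemma 4.3 gives zones $G_J$, and $|G_J\setminus B_j|\ge|J|/2$.

For each $J$, draw $|B_j\cap J|$ distinct slots uniformly from $G_J\setminus B_j$. This gives the job $f_j$ *candidate* slots. By Lemma 4.3, the expected total size of jobs with a candidate at any given slot is at most $24K$. Put $\kappa=\varepsilon/(24K)$, and keep a uniformly random set of $\lfloor\kappa f_j\rfloor$ candidates as *spares*. The job asks for $B_j$ and its spares. The expected load asked for at slot $t$ is at most $L_k(t)+2\varepsilon\le1$.

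*Service.* At slot $t$, the server lists core requests by decreasing window length, followed by all other requests. It grants the longest prefix whose load is at most $L_k(t)+4\varepsilon$ in each resource. Capacities and caps hold as in Theorem 4.4. A job finishes by its option's delivery slot if it gets its whole core and at most $\lfloor\kappa f_j\rfloor$ of its other requests are refused. We bound both ways of failing, conditioned on the job's own requests.

*Core requests.* Only pieces $j'$ with $|I_{j'}|\ge|I_j|$ whose core meets $I_j$ can precede a core request of $j$. For such a piece, take a core slot in $I_j$ and an interval $J\subseteq I_{j'}$ of length $|I_j|$ containing it. This interval is not thin for $j'$, so $|B_{j'}\cap J|>|I_j|/8$. All these intervals lie in one interval of length at most $3|I_j|$. By (2), the competing pieces satisfy
$$\sum x_{j'}s_{j'}\le24K.$$
A core request is refused only if the other users' requests for these pieces exceed $L_k(t)+3\varepsilon$ for some $k,t$. Apply Lemma 4.6 with $Q=24K$ to the full sets $B_{j'}$, which contain the cores. With $X=3K/\delta$, the probability is at most
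$$2K(48X+3K+4)^{K+1}e^{-\varepsilon^2/(40\delta)}.$$

*Other requests.* By (3), each is refused with probability at most $\pi=Ke^{-\varepsilon^2/(3\delta)}$. There are at most $2f_j$ of them, and failure requires more than $\kappa f_j$ refusals. By Markov's inequality, this has probability at most $2\pi/\kappa$.

As in Lemma 4.7, the two bounds sum to at most $X^{6K}X^{-10K}\le\delta$. So the algorithm collects at least a $1-\delta$ fraction of the LP's gross value in expectation. Let $\Phi=P_{\max}(h_{peak}+\sum_th_t)$. The LP's bill is at most $\Phi$, and the actual bill exceeds it by at most $4\varepsilon\Phi$. The expected welfare is thus at least $(1-\delta)Z(\gamma)-(\delta+4\varepsilon)\Phi$, which gives the claim. □

The same decomposition handles large bids. For $K=1$ and hard deadlines, the following is the maximum throughput problem of Sarpatwar et al. (2018).

**Corollary 6.2.** *Consider the offline problem on identical servers, with no power cap or bill, arbitrary windows, and any demands that fit on a server. A randomized algorithm, polynomial in the input size, $S$ and $T$, achieves an $O(K^2\log 2K)$ approximation in expectation. It uses no migration, and the guarantee holds against an optimum that may migrate jobs.*

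*Proof.* Regard each job as a user with a deterministic type. Constraint (1b) pools the servers, so $Z(0)$ also bounds the optimum with migration.

Choose $\delta_0=\Theta(1/(K\log2K))$ so that $5\varepsilon\le1/2$ in Theorem 6.1. Call a job small if its size is at most $\delta_0$, and large otherwise. Then $Z(0)\le Z_{small}+Z_{large}$, where these are the LP values for the two classes. Theorem 6.1 obtains $Z_{small}/2$.

For large jobs, the LP rates on a server sum to at most $K/\delta_0$ at every slot. Put $\alpha=1/150$, and keep each lottery outcome with probability $\alpha\delta_0/K$. Now (2) holds with all sizes set to 1 and with $\alpha$ in place of $K$.

Use the preceding construction with $B_j=A_j$. Keep all candidates as spares, and grant each slot only to its first request. The expected number of competing core pieces is at most $24\alpha$. The expected number of requests at any slot is at most $\alpha+24\alpha$. So more than $f_j$ of the $2f_j$ non-core requests are refused with probability at most $50\alpha$. A job fails with probability at most $74\alpha<1/2$, and we obtain at least $\delta_0Z_{large}/(300K)$ in expectation. Take the better of the two solutions. □

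## 7 CONCLUSION

We studied how small bids must be for an online EDR auction to be committed, truthful, efficient and nearly optimal. With independent forecast demand, volume charges, partial curtailment, and bounded numbers of resource types, server models and price levels, the threshold is $\delta=o(1/\log\log T)$. For $\delta\ge1/\log T$, truthfulness, static prices and fixing the schedule on arrival together cost only a constant factor in the loss. The dependence on the horizon comes from the promise to finish accepted jobs.

The results are asymptotic, and we have not optimized the constants. It remains open to find the exact loss when $\delta$ is much smaller than every inverse power of $\log T$, to make arrival times private, and to replace the forecast by a single past trace.
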